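# The Exact Sample Exponent Of Convex Dynamic Programming For Average Cost Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In many control problems with continuous actions, every step of value iteration is known to be a convex minimization. This article determines what that knowledge is worth when the system can only be simulated. We consider average cost Markov Decision Processes with finitely many states, a compact convex action set, and transition probabilities with Lipschitz derivatives in the action. Let $\gamma<1$ be the mixing rate, and $\theta$ the analogous rate for the tangent approximations of the transition law. Suppose all value iterates give convex action values. Allowing factors polynomial in the size of the problem, the minimax number of simulations needed for an $\varepsilon$-optimal policy has exponent exactly
$$2+\frac{2\max\{0,\ln\theta\}}{\ln(1/\gamma)}$$
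in $1/\varepsilon$. The cost can thus be exponential in the mixing time, although polynomially many exact evaluations of the model suffice. The exponent returns to $2$ if an invariant class of value functions that ensures convexity is known. If only the optimal action values are convex, $\theta=1$ is again a threshold. Below it every locally optimal policy is optimal, and polynomially many simulations suffice. Above it the worst case requires exponentially many queries in the action dimension, even with exact evaluations.

**Keywords**

Markov decision processes, average cost, compact action sets, simulation-based value iteration, convexity, local optimality, sample complexity.

## 1 Introduction

The simulation effort needed to solve a Markov Decision Process (MDP) with finitely many actions is well understood. It is proportional to the number of state-action pairs and to $\varepsilon^{-2}$, see (Zurek & Chen, 2024) and (Zurek & Chen, 2026) for the average cost criterion. When an action is a vector of $N$ real numbers, such as the rates of $N$ sources feeding a node, discretization makes these bounds exponential in $N$.

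The actor-critic algorithms of (Abdulla & Bhatnagar, 2005) avoid enumerating actions. In each state they move the current action along a gradient estimated from simulations, and the guarantee stated there is local optimality. That paper asks for rates of convergence and for a simulation-based form of value iteration. Behind both questions lies a more basic one. When can a search that only looks near the current actions find an optimal policy, and when it cannot, can any other algorithm do so?

The natural hypothesis is convexity in the action. Global convergence is known under conditions on the action values of *every* policy in the class being searched, see (Bhandari & Russo, 2024) and (Ju & Lan, 2022). The structural theory of dynamic programming usually delivers something different. It proceeds by induction along value iteration, and so concerns the value iterates and their limit, see (Smith & McCardle, 2002) and (Koole, 2007). With an exact model this is enough, since each step is then a convex program. With a simulator, the computed iterate is slightly wrong, so the next step is slightly nonconvex. The resulting error may exceed the one that caused it.

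We determine the worst case rate at which these errors grow. Replace each transition law by its tangent approximations in the action. These are signed measures, and they have a rate $\theta$ analogous to the mixing rate $\gamma$. Put
$$\alpha=1+\frac{\max\{0,\ln\theta\}}{\ln(1/\gamma)}. \tag{1}$$
Under the smoothness and mixing assumptions of §2, and convexity along value iteration, we give an algorithm that uses $\varepsilon^{-2\alpha}$ simulations up to polynomial and logarithmic factors (Theorem 1). No algorithm attains a smaller exponent on this class (Corollary 1). In particular, no algorithm for the class is polynomial in the mixing time (Corollary 2). When only the limit of value iteration gives convex action values, local optimality implies optimality for $\theta<1$ (Theorem 2), while for each $\theta>1$ there are instances that defeat all algorithms (Theorem 3). Table 1 collects the results.

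The closest earlier lower bounds are those of (Weisz *et al.*, 2021) and (Wang *et al.*, 2021) for linearly realizable optimal action values. We borrow from them the idea of a faint signal that grows geometrically through extrapolation. Their examples have exponentially many states. Ours have polynomially many in $N$ and $\ln(1/\varepsilon)$, and the growth rate is matched by an algorithm.

For a single approximately convex function, (Belloni *et al.*, 2015) give an efficient algorithm that loses a factor of order $N$ in accuracy, and (Singer & Vondrák, 2015) and (Risteski & Li, 2016) show that a dimension dependent loss is unavoidable. Using such results at each step would give an exponent that grows with $N$. Our search procedure, a variant of the derivative-free ellipsoid method of (Nemirovski & Yudin, 1983) and (Agarwal *et al.*, 2013), replaces that loss by $\theta$.

The article is arranged as follows. §2 gives the assumptions and the common form of the algorithms. §3 constructs the search procedure and §4 fixes its parameters. The upper bounds are proved in §5, and §6 treats a known invariant class. The lower bounds are proved in §7 on a flow control model, and §8 concludes.

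## 2 Framework and General Algorithm

The state space is $S=\{1,\dots,s\}$. The action set $U\subset\mathbb R^N$, $N\ge2$, is compact and convex. It contains a known unit ball and lies in the concentric ball of radius $R$. We can test membership in $U$ and obtain a separating hyperplane when the test fails.

Action $a$ in state $i$ leads to state $j$ with probability $p(i,a,j)$, at cost $K(i,a,j)\in[0,1]$. Write $p(i,a)$ for the row of probabilities, and set
$$G(i,a,v)=\sum_j p(i,a,j)\big(K(i,a,j)+v(j)\big),\qquad Tv(i)=\min_{a\in U}G(i,a,v). \tag{2}$$
A *simulation* at a chosen pair $(i,a)$ returns an independent next state and its cost. An *exact evaluation* returns $p(i,a,\cdot)$ and $K(i,a,\cdot)$. A stationary policy $\pi$ has average cost $\lambda_\pi$, and is $\varepsilon$-optimal if $\lambda_\pi\le\lambda^*+\varepsilon$, where $\lambda^*$ is the optimal average cost.

Let $sp(D)=\max D-\min D$. For a row $m$ whose entries sum to zero, let $\|m\|$ be half its $\ell_1$ norm, so that $|mD|\le\|m\|\,sp(D)$. The *tangent rows* are
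$$\ell(i,a,b)=p(i,a)+\nabla_a p(i,a)(b-a),\qquad a,b\in U. \tag{3}$$
Their entries sum to one but may be negative.

**Assumption (A):** $K$ and $p$ are continuously differentiable in $a$. For a known $L\ge1$, we have $\|p(i,b)-\ell(i,a,b)\|\le L\tau^2$ whenever $b\in a+\tau(U-a)$ and $0\le\tau\le1$.

Define
$$P^-D(i)=\min_a p(i,a)D,\quad P^+D(i)=\max_a p(i,a)D,\quad \mathcal L^+D(i)=\max_{a,b}\ell(i,a,b)D.$$

**Assumption (B):** There are known $H\ge1$, $\gamma\in(0,1)$ and $\theta\ge\gamma$ such that

- every sequence with $P^-D_k\le D_{k+1}\le P^+D_k$ satisfies $sp(D_k)\le H\gamma^k sp(D_0)$;
- every sequence with $P^-D_k\le D_{k+1}\le\mathcal L^+D_k$ satisfies $sp(D_k)\le H\theta^k sp(D_0)$.

The first condition is geometric mixing under arbitrary controls. The second only names a rate, since (A) allows $\theta=1+L$. If $p$ is affine in $a$ one can take $\theta=\gamma$. Assumption (B) holds with $H=1$ if, for all arguments,
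$$\|p(i,a)-p(i',a')\|\le\gamma,\qquad \|\ell(i,a,b)-p(i',a')\|\le\theta. \tag{4}$$

Let $v_k=T^k0$ and $\Lambda=H/(1-\gamma)$. Since $P^-(u-v)\le Tu-Tv\le P^+(u-v)$, Assumption (B) gives
$$sp(v_{k+1}-v_k)\le H\gamma^k,\qquad sp(v_k)\le\Lambda. \tag{5}$$
It also shows that value iteration converges from any starting vector, modulo constants, to a solution $h^*$ of $Th^*=h^*+\lambda^*$ with $sp(h^*)\le\Lambda$. We use the standard bounds (Puterman, 1994), valid for every $v$,
$$\min_i\,(Tv-v)(i)\le\lambda^*,\qquad \lambda_\pi\le\max_i\,\big(G(i,\pi_i,v)-v(i)\big). \tag{6}$$

**Assumption (C):** $G(i,\cdot,v_k)$ is convex for all $i$ and $k$.

**Assumption (C\*):** $G(i,\cdot,h^*)$ is convex for all $i$.

Passing to the limit shows that (C) implies (C\*). Let $h_\pi$ be the differential cost of a deterministic policy $\pi$. We call $\pi$ *locally optimal* if $\nabla_aG(i,\pi_i,h_\pi)(b-\pi_i)\ge0$ for all $i$ and $b\in U$. For irreducible chains these are the first order conditions for minimizing $\lambda_\pi$.

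All our algorithms start from $\hat v_0=0$ and perform sweeps $k=0,\dots,n$. In sweep $k$, each state $i$ applies the procedure of §3 to $a\mapsto G(i,a,\hat v_k)$. This gives an action $\pi_i(k)$ and an estimate $\hat v_{k+1}(i)$ of its value. The output is $\pi(n)$.

## 3 Construction for the Search Procedure

The procedure has parameters $\tau,\rho\in(0,1)$ and $\eta>0$. It calls a routine $\tilde f$ that returns approximate function values. Put
$$\phi=\frac1{20N^{3/2}},\qquad r=\frac{\tau}{4N^{3/2}},\qquad w=\frac{2\eta}{\phi^2}=800N^3\eta.$$
It maintains an ellipsoid, initially the ball of radius $R$, for at most $\lceil8N(N+1)\ln(R/\rho)\rceil+1$ rounds. In each round, choose affine coordinates in which the ellipsoid is the unit ball, with centre $c=0$.

1. If one of the points $\pm e_j/(4N)$ is outside $U$, let $z$ be the unit outward normal of a hyperplane separating it from $U$, and go to Step 4.
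2. Evaluate $\tilde f$ at $0$ and at the points $\pm re_j$, and record $c$ with its value. Let $y$ be the point $\pm re_j$ of largest value. If $\tilde f(y)-\tilde f(0)\le w$, stop.
3. Let $u_1,\dots,u_{N-1}$ be an orthonormal basis of $y^\perp$, and evaluate $\tilde f$ at the points $y'=\sqrt{1-\phi^2}\,y\pm\phi ru_j$. If one of them has $\tilde f(y')-\tilde f(0)>(1+\phi^2)(\tilde f(y)-\tilde f(0))$, replace $y$ by it, keep its computed value, and repeat this step. Otherwise put $z=y/r$.
4. Replace the ellipsoid by the smallest one containing its intersection with $\{x:z\cdot x\le1/(2N)\}$.

The procedure returns the recorded centre of smallest value, together with that value.

By the shallow cut formula (Grötschel *et al.*, 1988, Chapter 3), Step 4 multiplies the volume by
$$\Big(1+\frac{3}{4(N^2-1)}\Big)^{(N-1)/2}\Big(1-\frac1{2(N+1)}\Big)\le e^{-1/(8(N+1))}.$$
Suppose the returned values lie in an interval of length $B$. Step 3 then repeats $O(\phi^{-2}\ln(2+B/\eta))$ times in a round. The total number of calls is therefore
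$$O\big(N^6\ln(2R/\rho)\ln(2+B/\eta)\big). \tag{7}$$

## 4 Algorithms for Compact Action Sets

An algorithm is specified by $n$ and tolerances $\Delta_0,\dots,\Delta_n$. Put $B=2+\Lambda+\max_k\Delta_k$ and $\zeta=1/(8Hn)$. In sweep $k$ the search uses
$$\tau=\frac{\zeta}{50000N^5L},\qquad \eta=2L\tau^2\Delta_k,\qquad \rho=\frac{\zeta\Delta_k}{2B}. \tag{8}$$
The algorithm halts with an arbitrary output if $sp(\hat v_k)>B-1$.

Let $M$ bound the total number of calls, according to (7). A call at $a$ is answered by averaging $K(i,a,j)+\hat v_k(j)$ over $\lceil2B^2\eta^{-2}\ln(2M/\delta)\rceil$ fresh simulations. By Hoeffding's inequality, with probability at least $1-\delta$ every answer is within $\eta/2$ of $G(i,a,\hat v_k)$. We then say that the run is *accurate*. With exact evaluations, one evaluation answers each call and every run is accurate.

In the following, 'CVI' stands for Convex Value Iteration, and $\varepsilon,\delta\in(0,1)$.

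**CVI-1**

This algorithm is used under (C). Put $\vartheta=\max\{\theta,1\}$ and
$$n=\Big\lceil\frac{\ln(2H/\varepsilon)}{\ln(1/\gamma)}\Big\rceil,\qquad \Delta_k=\frac{\varepsilon\,\vartheta^{k-n}}{2(L+2)}.$$
When $\theta>1$ the earliest sweeps are the most accurate, since their errors have the longest time to grow.

**CVI-2**

This algorithm is used under (C\*) when $\theta<1$. Put $\vartheta=\max\{\theta,1/2\}$ and $\Delta_k=2H\Lambda\vartheta^k$. Let $n$ be the first index with $\Delta_n\le\varepsilon/(L+2)$.

## 5 Convergence Analysis

The search does not require the function being evaluated to be convex. It requires a convex model of it near each centre.

**Lemma 1** *For each $c\in U$, let $F_c$ be convex and continuously differentiable on $U$. Suppose the value returned at $a$ is within $\eta$ of $F_c(a)$ whenever $a\in c+\tau(U-c)$. Suppose also that $V\subseteq U$ has volume at least $\rho^N\mathrm{vol}(U)$, and that $F_c\le m$ on $V$ for all $c$. Then the returned centre satisfies*
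$$F_c(c)\le m+7000N^5\eta/\tau.$$

**Proof:** A cut from Step 1 removes no point of $U$. If Step 2 is reached, $U$ contains the ball of radius $1/(4N^{3/2})$ about $c$. All calls of that round are then in $c+\tau(U-c)$.

Consider a cut from Step 3. Let $W=\tilde f(y)-\tilde f(0)>w$ and $g=\nabla F_c(y)$. Convexity gives
$$g\cdot y\ge F_c(y)-F_c(0)\ge W-2\eta\ge W/2.$$
For each of the final points $y'$,
$$g\cdot(y'-y)\le F_c(y')-F_c(y)\le\phi^2W+2\eta\le4\phi^2\,g\cdot y.$$
Since $1-\sqrt{1-\phi^2}\le\phi^2$, it follows that $|g\cdot u_j|\le5\phi\,g\cdot z$ for all $j$. The component of $g$ orthogonal to $z$ thus has norm at most $g\cdot z/(4N)$, and $g\cdot z>0$.

Now let $x\in U$ be in the ellipsoid, with $F_c(x)\le F_c(0)$. Then $F_c(x)\le F_c(y)$, so $g\cdot(x-y)\le0$. Hence $z\cdot x\le r+1/(4N)\le1/(2N)$, and $x$ survives the cut. Consequently, if any point of $V$ is ever removed, some recorded centre has $F_c(c)\le m$.

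If no point of $V$ is removed, the volume bound forces the procedure to stop in Step 2. There convexity gives $r|\partial_jF_c(0)|\le w+2\eta\le2w$ for every $j$. For $x\in V$ we obtain
$$F_c(0)\le F_c(x)+2w\sqrt N/r\le m+6400N^5\eta/\tau.$$
Selecting the smallest recorded value loses at most $2\eta$ more. □

**Lemma 2** *Under (A), consider sweep $k$ of an accurate run with $sp(\hat v_k)\le B-1$. Let $u$ be a vector with $sp(u)\le B-1$ for which every $G(i,\cdot,u)$ is convex. Suppose $D=\hat v_k-u$ has $sp(D)\le\Delta_k$. Then both $\hat v_{k+1}(i)$ and $G(i,\pi_i(k),\hat v_k)$ lie in*
$$\big[\,Tu(i)+P^-D(i)-\zeta\Delta_k,\ \ Tu(i)+\mathcal L^+D(i)+\zeta\Delta_k\,\big]. \tag{9}$$
*Moreover, $G(i,\pi_i(k),u)\le Tu(i)+(L+2)\Delta_k$.*

**Proof:** We have $G(i,a,\hat v_k)=G(i,a,u)+p(i,a)D$. Linearize only the second term, and put
$$F_c(a)=G(i,a,u)+\ell(i,c,a)D. \tag{10}$$
This function is convex. By (A) it is within $L\tau^2\Delta_k=\eta/2$ of $G(i,\cdot,\hat v_k)$ on $c+\tau(U-c)$.

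Let $a^*$ minimize $G(i,\cdot,u)$, and let $V=a^*+\rho(U-a^*)$. Convexity gives $F_c\le Tu(i)+\rho B+\mathcal L^+D(i)$ on $V$. Lemma 1 now applies, and $F_c(c)=G(i,c,\hat v_k)$. By (8),
$$\rho B+7000N^5\eta/\tau+\eta\le\zeta\Delta_k,$$
which proves the upper bounds in (9). The lower bounds follow from $G(i,c,\hat v_k)\ge Tu(i)+P^-D(i)$.

Finally, (A) with $\tau=1$ gives $\|\ell(i,a,b)-p(i,\pi_i(k))\|\le1+L$. Subtracting $p(i,\pi_i(k))D$ from the upper bound in (9) proves the last claim. □

**Lemma 3** *Under (B), suppose $P^-D_k-\eta_k\le D_{k+1}\le\mathcal L^+D_k+\eta_k$, with $\eta_k\ge0$. Then*
$$sp(D_k)\le H\theta^ksp(D_0)+2H\sum_{j<k}\theta^{k-1-j}\eta_j.$$
*The same holds with $P^+$ and $\gamma$ in place of $\mathcal L^+$ and $\theta$.*

**Proof:** Write $D_{k+1}=E+E'$, where $P^-D_k\le E\le\mathcal L^+D_k$ and $\|E'\|_\infty\le\eta_k$. Suppose inductively that $D_k=\sum_{j\le k}D_k^j$, starting from $D_0^0=D_0$. Since $P^-$ is superadditive and $\mathcal L^+$ is subadditive,
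$$\sum_jP^-D_k^j\le E\le\sum_j\mathcal L^+D_k^j.$$
We can therefore split $E$, coordinate by coordinate, into vectors $D_{k+1}^j$ lying between $P^-D_k^j$ and $\mathcal L^+D_k^j$. Put $D_{k+1}^{k+1}=E'$. Now apply (B) to each sequence $(D_k^j)_{k\ge j}$ and add. The argument for $P^+$ is identical. □

Below, $\mathrm{poly}$ denotes a polynomial whose degree and coefficients are absolute constants.

**Theorem 1** *Under (A), (B) and (C), CVI-1 returns an $\varepsilon$-optimal deterministic policy with probability at least $1-\delta$. It uses at most*
$$s\cdot\mathrm{poly}\Big(N,L,\Lambda,\theta,\ln\frac{sR}{\varepsilon\delta}\Big)\Big(\frac{2H}{\varepsilon}\Big)^{2\alpha}$$
*simulations. With exact evaluations it always succeeds, and uses $s\cdot\mathrm{poly}(N,\Lambda,\ln((1+\theta)LR/\varepsilon))$ of them.*

**Proof:** Consider an accurate run, and let $D_k=\hat v_k-v_k$. We show by induction that $sp(D_k)\le\Delta_k$ for $k\le n$. Note that $H\,sp(D_0)\le\Delta_0/2$. If the claim holds before step $k$, the algorithm has not halted, and Lemma 2 applies to each earlier sweep $j$ with $u=v_j$. Lemma 3 then gives
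$$sp(D_k)\le\frac{\Delta_k}2+\frac{2Hn\zeta}{\vartheta}\Delta_k\le\Delta_k, \tag{11}$$
since $\Delta_j=\Delta_0\vartheta^j$ and $\vartheta\ge\max\{\theta,1/2\}$.

The last claim of Lemma 2, together with (5) and (6), gives
$$\lambda_{\pi(n)}\le\max_i(v_{n+1}-v_n)(i)+(L+2)\Delta_n\le\lambda^*+H\gamma^n+\varepsilon/2\le\lambda^*+\varepsilon.$$

For the counts, note that $n\le1+\Lambda\ln(2H/\varepsilon)$ and $\vartheta^n\le\vartheta(2H/\varepsilon)^{\alpha-1}$. The smallest tolerance $\Delta_0$ therefore satisfies
$$\Delta_0^{-1}\le2(L+2)\vartheta(2H/\varepsilon)^\alpha.$$
By (7), the number of calls depends on $\Delta_0$ only through its logarithm. By (8), each call costs $\Delta_k^{-2}$ simulations times a polynomial of the stated form. □

**Theorem 2** *Assume (A), (B) and (C\*), with $\theta<1$. Then every locally optimal policy is optimal. Moreover, CVI-2 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$, using at most*
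$$s\cdot\mathrm{poly}\Big(N,L,\Lambda,\frac1{1-\theta},\ln\frac{sR}{\varepsilon\delta}\Big)\,\varepsilon^{-2}$$
*simulations.*

**Proof:** Let $\pi$ be locally optimal, $D=h_\pi-h^*$ and $d=\lambda_\pi-\lambda^*$. Take $u=h^*$ and $c=\pi_i$ in (10). The convex function $F_c$ has the same value and gradient at $\pi_i$ as $G(i,\cdot,h_\pi)$. Its minimum is therefore $\lambda_\pi+h_\pi(i)$. Comparing with its value at an optimal action gives $D+d\le\mathcal L^+D$. Also $D+d\ge P^-D$, because $G(i,\pi_i,h^*)\ge\lambda^*+h^*(i)$.

Thus (B) applies to $D_k=D+kd$, and $sp(D)\le H\theta^ksp(D)$ for every $k$. So $D$ is constant, and the two inequalities give $d=0$.

For CVI-2, repeat the proof of Theorem 1 with $h^*+k\lambda^*$ in place of $v_k$. Again $H\,sp(D_0)\le H\Lambda=\Delta_0/2$, so (11) holds. Hence $\lambda_{\pi(n)}\le\lambda^*+(L+2)\Delta_n\le\lambda^*+\varepsilon$. The count follows from $\Delta_k\ge\varepsilon/(2(L+2))$ and $n=O\big((1-\theta)^{-1}\ln(2H\Lambda L/\varepsilon)\big)$. □

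## 6 A Variant for a Known Invariant Class

Errors grow because $\hat v_k$ leaves the class of vectors for which the next step is convex. If that class is known, one can project back onto it. This device is familiar from structured Q-learning (Kunnumkal & Topaloglu, 2008).

**Proposition 1** *Assume (A) and (B). Suppose we know a closed set $\mathcal C\ni0$ such that $T\mathcal C\subseteq\mathcal C$ and $G(i,\cdot,v)$ is convex for all $i$ and $v\in\mathcal C$. Then $s\cdot\mathrm{poly}(N,L,\Lambda,\ln(sR/(\varepsilon\delta)))\,\varepsilon^{-2}$ simulations give an $\varepsilon$-optimal policy with probability at least $1-\delta$, for every $\theta$.*

**Proof:** Use the $n$ of CVI-1 and $\Delta_k=\Delta=\varepsilon/(18\Lambda)$. After each sweep, replace $\hat v_{k+1}$ by a nearest point of $\mathcal C$ in the maximum norm. Lemma 2 with $u=\hat v_k$, and the fact that $T\hat v_k\in\mathcal C$, give $\|\hat v_{k+1}-T\hat v_k\|_\infty\le2\Delta$. Lemma 3 with rate $\gamma$ gives $sp(\hat v_k-v_k)\le4\Lambda\Delta<1$, which also keeps Lemma 2 applicable. By (5), (6) and (9),
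$$\lambda_{\pi(n)}-\lambda^*\le sp(T\hat v_n-\hat v_n)+\Delta\le H\gamma^n+9\Lambda\Delta\le\varepsilon.$$
The simulations are counted as before. □

## 7 Lower Bounds in a Flow Control Model

### 7.1 Setting and Parameters

There are $N$ sources, whose rates are subject to individual and total limits. The state records which sources sent packets in the last slot. An unknown set $X$ of sources is valuable. Its value is faint in the first step of value iteration, and grows geometrically in the following steps.

Fix $\kappa>\kappa_0>1$ and let $J=\lceil\kappa\rceil$. Choose a random variable $Z\in\{1,J\}$ with $\kappa_0<EZ<\kappa$. Then choose $\xi\in(0,1/2]$ and $\sigma\le1/4$, with $1/\sigma$ an integer, so small that
$$EZ+2\xi\le\kappa,\qquad (1-\xi)E\big[Z(1-3\sigma)^Z\big]\ge\kappa_0. \tag{12}$$

Let $\beta(t)=E(1-t)^Z$ on $[0,1]$. Take a smooth $\chi:[0,1]\to[0,1]$ that vanishes on $[0,2\sigma]$ and equals one on $[3\sigma,1]$. Define $\psi$ by $\psi''=\chi\beta''$ and $\psi(0)=\psi'(0)=0$. Then $\psi$ and $\beta-\psi$ are convex, and $0\le\psi,\psi'\le J$. Also $\psi=0$ on $[0,2\sigma]$ and $\psi(3\sigma)>0$. Since $\psi(1)\ge\int_{3\sigma}^1(1-t)\beta''(t)\,dt$ and $\beta(1)=0$, (12) gives
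$$(1-\xi)\big(\beta(3\sigma)+\psi(1)\big)\ge-(1-\xi)(1-3\sigma)\beta'(3\sigma)\ge\kappa_0. \tag{13}$$
Put $c_0=\xi\min\{1,\psi(3\sigma)\}/(8J)$. Everything so far depends only on $\kappa$ and $\kappa_0$.

Now let $\gamma\in[1/\kappa_0,1)$, $\mu=\gamma\kappa_0\ge1$ and $n\ge1$. Let $N$ be a multiple of $1/\sigma$, and let $X\subset\{1,\dots,N\}$ have $\sigma N$ elements.

*Actions.* Take
$$U=\Big\{a:\ 0\le a_j\le2/\sigma,\ \ \sum_ja_j\le2N\Big\},\qquad t(a)=\sum_{j\in X}\frac{a_j}{2N}.$$
The set $U$ contains $[0,2]^N$, and we may take $R=3\sqrt{N/\sigma}$. The range of $t$ is $[0,1]$.

*States.* These are the *words* in $\{0,\dots,N\}^J$, and the *side states* $o,f,z_0,\dots,z_n$. A word is *good* if it contains a symbol of $X$, and *bad* otherwise. To draw a *fresh word* under $a$, first draw $Z$. Each of the first $Z$ symbols is independently $j\ge1$ with probability $a_j/(2N)$, and $0$ with the remaining probability. The other symbols are $0$. A fresh word is bad with probability $\beta(t(a))$.

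*Transitions.* Let $\nu$ spread mass $1/2$ uniformly over the words and mass $1/2$ uniformly over the side states. Set $p=(1-\gamma)\nu+\gamma\bar p$. Under $\bar p$, the side states move as $z_0\to\dots\to z_n\to o$, $f\to o$ and $o\to o$. A word moves to a fresh word with probability $1-\xi$. Otherwise it moves to a side state, as follows:

- from a good word, to $f$ with probability $\frac12-\eta_0$, to $z_0$ with probability $\psi(t)/(4J)$, and otherwise to $o$;
- from a bad word, to $f$ with probability $\frac12+\psi(t)/(4J)$, and otherwise to $o$.

The offset $\eta_0\in[0,1/4]$ is chosen below.

*Costs.* The cost $K(j)$ depends only on the state entered. It is $1/2$ for words and for $o$, and $1$ for $f$. For $z_l$ it is $1/2-d_l$, where $d_0=0$ and
$$d_l=\frac{4J(1-\xi)}{\xi}\,\frac{r_l-r_{l-1}}{\gamma^l},\qquad r_0=0,\qquad r_k=c_0\gamma^n\mu^{\min\{k,n\}-n}\quad(k\ge1).$$
The choice of $c_0$ gives $0\le d_l\le1/2$. The costs do not depend on $X$, and every policy gives an irreducible, aperiodic chain.

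### 7.2 Results

**Lemma 4** *These MDPs satisfy (A), with $L$ depending only on $\kappa$ and $\kappa_0$. They satisfy (B) with $H=1$, rate $\gamma$ and $\theta=\gamma\kappa$.*

**Proof:** Along a segment in $U$, the law of one symbol changes affinely by at most one in norm, and so does $t$. A row of $p$ is built from products of at most $J$ such laws and from $\psi(t)$. Its second derivative along the segment is therefore bounded in terms of $J$ and $\psi$, which gives (A).

We check (4). The first inequality is immediate. For the second, it suffices that each tangent row of $\bar p$ have positive part of mass at most $\kappa$.

Given $Z$, the tangent to the law of a fresh word is a sum of $Z$ probability laws minus $Z-1$ times the law at $a$. Each law in the sum uses $b$ for one symbol and $a$ for the others. The positive mass is thus at most $Z$. The tangent to the law of the side state differs from a probability vector by at most $\max\psi'/(4J)\le1/4$ in norm, so its positive mass is at most $2$. The total is at most $EZ+2\xi\le\kappa$. □

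For a vector $v$, put $W=K+v$ and define the linear statistic $r(v)$ by
$$W(o)-W(z_0)=\frac{4J(1-\xi)}{\xi}\,r(v).$$
Call $v$ *regular* if it is constant on good words and constant on bad words, $W(f)-W(o)=1/2$, and
$$0\le r(v)\le c_0,\qquad \Gamma(v):=v(\text{bad})-v(\text{good})\ge r(v).$$

**Lemma 5** *If $v$ is regular, then every $G(i,\cdot,v)$ is convex, $Tv$ is constant on good words and on bad words, and*
$$\Gamma(Tv)\ge\mu\,r(v)+\gamma\xi\eta_0/2. \tag{14}$$
*At a good word $i$, every action with $t(a)\le2\sigma$ has $G(i,a,v)-Tv(i)\ge r(v)$.*

**Proof:** At side states $G$ does not depend on the action. Write $\Gamma=\Gamma(v)$ and $r=r(v)$. At words, up to one common additive constant, $G(i,a,v)$ equals
$$\begin{aligned}
\text{good:}&\quad \gamma(1-\xi)\big[\Gamma\beta(t)-r\psi(t)\big]-\gamma\xi\eta_0/2,\\
\text{bad:}&\quad \gamma(1-\xi)\Gamma\beta(t)+\gamma\xi\psi(t)/(8J).
\end{aligned}$$
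Both are convex in $t$, since $\Gamma\beta-r\psi=(\Gamma-r)\beta+r(\beta-\psi)$, and $t$ is linear in $a$.

The second expression is always at least $\gamma(1-\xi)r\beta(3\sigma)$. For $t\le3\sigma$ this holds because $\beta$ decreases. For $t\ge3\sigma$ it holds because $\xi\psi(3\sigma)/(8J)\ge c_0\ge r$. At $t=1$, the first expression equals $-\gamma(1-\xi)r\psi(1)-\gamma\xi\eta_0/2$. Subtracting and using (13) proves (14).

For $t\le2\sigma$, the first expression exceeds its value at $t=1$ by at least $\gamma(1-\xi)r(\beta(3\sigma)+\psi(1))\ge\mu r\ge r$. □

**Theorem 3** *Let the parameters be as in §7.1. Put*
$$M_0=\tfrac14e^{2\sigma^3N}-4/\sigma,\qquad \varepsilon_0=\frac{c_0\sigma}{8}(1-\gamma)\gamma^n.$$
*Consider any algorithm that makes at most $M$ queries and, for every $X$, returns with probability at least $2/3$ a stationary, possibly randomized, policy with $\lambda_\pi-\lambda^*<\varepsilon_0$.*

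*(i) For $\eta_0=2c_0\kappa_0^{1-n}/\xi$, the MDPs satisfy (C). If the queries are simulations, then $M\ge\min\{M_0,\kappa_0^{2n}\}$.*

*(ii) For $\eta_0=0$ and $n=1$, the MDPs satisfy (C\*). Even if the queries are exact evaluations that also return all derivatives, $M\ge M_0$. The policy $\pi\equiv0$ is locally optimal and has $\lambda_\pi-\lambda^*\ge\varepsilon_0$.*

**Proof:** We first verify convexity. The states $f$ and $o$ have the same row, so $W(f)-W(o)=1/2$ at every value iterate. Following the chain from $z_0$ shows that, at $v_k$,
$$W(o)-W(z_0)=\sum_{l\le\min\{k,n\}}\gamma^ld_l.$$
Hence $r(v_k)=r_k$.

In case (i), $\gamma\xi\eta_0/2=r_1$, and $r_{k+1}\le\mu r_k+r_1$ for all $k\ge0$. The vector $v_0=0$ is regular, so (14) shows inductively that every $v_k$ is regular. This proves (C). The limit $h^*$ is regular too, with $r(h^*)=c_0\gamma^n$.

In case (ii), start value iteration from a vector that agrees with $h^*$ on the side states and is regular. Differences between side states then stay fixed, with $r=c_0\gamma$. Since $\mu\ge1$, (14) keeps every iterate regular. The limit $h^*$ is therefore regular, which proves (C\*).

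Next we show that a successful policy must use actions related to $X$. Call $a$ *informative* if $t(a)>2\sigma$. The stationary law $q_\pi$ of any policy satisfies $q_\pi\ge(1-\gamma)\nu$, and
$$\lambda_\pi-\lambda^*=\sum_iq_\pi(i)\,E_{a\sim\pi_i}\big[G(i,a,h^*)-Th^*(i)\big].$$
At least a fraction $\sigma/2$ of the words are good. Let $I$ be the probability that $\pi$ uses an informative action at a uniformly chosen word. If $I\le\sigma/4$, Lemma 5 gives
$$\lambda_\pi-\lambda^*\ge(1-\gamma)\cdot\tfrac12\cdot\tfrac\sigma4\cdot c_0\gamma^n=\varepsilon_0.$$
So success implies the event $A_X$ that some query is informative or the output has $I>\sigma/4$.

We bound the probability of $A_X$ by comparing three models. Let $\mathcal M_X$ be the true one. Obtain $\mathcal M'_X$ by replacing $\psi$ by zero, and $\mathcal M_0$ by also replacing $\eta_0$ by zero. The model $\mathcal M_0$ does not depend on $X$.

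Fix $a\in U$ and choose $X$ uniformly. Then $t(a)$ is a sum of $\sigma N$ draws without replacement from $[0,1/(\sigma N)]$, with mean at most $\sigma$. By (Hoeffding, 1963), $a$ is informative with probability at most $e^{-2\sigma^3N}$. A union bound over the queries, and Markov's inequality for $I$, give some $X$ with
$$P_{\mathcal M_0}(A_X)\le(M+4/\sigma)e^{-2\sigma^3N}.$$

The rows of $\mathcal M'_X$ and $\mathcal M_0$ differ only in the entries for $f$ and $o$ at good words. These entries differ by $\gamma\xi\eta_0$, and are at least $\gamma\xi/2$ in $\mathcal M_0$. One simulation therefore has relative entropy at most $4\gamma\xi\eta_0^2\le2\eta_0^2$. By the chain rule and Pinsker's inequality, the laws of the two runs are within $\eta_0\sqrt M$ in total variation. In case (ii) the two models coincide.

Finally, $\mathcal M_X$ and $\mathcal M'_X$ agree, with all derivatives, at uninformative actions. Their runs can be coupled until the first informative query, so they give $A_X$ the same probability. Thus
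$$\tfrac23\le(M+4/\sigma)e^{-2\sigma^3N}+\eta_0\sqrt M.$$
One of the two terms is at least $1/4$. In case (i), $\eta_0\le\kappa_0^{-n}/4$, and in case (ii), $\eta_0=0$. Both bounds on $M$ follow.

In case (ii), all words have the same row at uninformative actions. For $\pi\equiv0$, the vector $h_\pi$ is therefore constant on words, and $G(i,\cdot,h_\pi)$ is constant near $0$. So $\pi$ is locally optimal, and it has $I=0$. □

Given any $\gamma<1<\theta$, part (ii) applies with $\kappa=\theta/\gamma$ and $\kappa_0=1/\gamma$. It has $s$ polynomial in $N$, while $L$ and $\varepsilon_0$ do not depend on $N$. The threshold in Theorem 2 therefore cannot be raised.

For fixed $\gamma$ and $\theta$, call an exponent $\omega$ *attainable* if the following holds for every $L$ and some $C=C(\gamma,\theta,L,\omega)$. For all $\varepsilon\in(0,1)$, an algorithm using at most $C(sNR)^C\varepsilon^{-\omega}$ simulations finds an $\varepsilon$-optimal policy, with probability at least $2/3$, in every MDP satisfying (A), (B) with $H=1$, and (C).

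**Corollary 1** *For all $\gamma\in(0,1)$ and $\theta\ge\gamma$, the infimum of the attainable exponents is $2\alpha$.*

**Proof:** Theorem 1 shows that every $\omega>2\alpha$ is attainable.

Let $\theta>1$ and $\omega<2\alpha$. With $\kappa=\theta/\gamma$ we have $\alpha=\ln\kappa/\ln(1/\gamma)$. Choose $\kappa_0\in(1/\gamma,\kappa)$ with $\omega'=2\ln\kappa_0/\ln(1/\gamma)>\omega$. For small $\varepsilon$, take the largest $n$ with $\varepsilon_0>\varepsilon$, and $N=O(n)$ large enough that $M_0\ge\kappa_0^{2n}$. Then $s$, $N$ and $R$ are polynomial in $\ln(1/\varepsilon)$. Theorem 3(i) requires $\kappa_0^{2n}=\Omega(\varepsilon^{-\omega'})$ simulations, so $\omega$ is not attainable.

Let $\theta\le1$, so that $\alpha=1$. Take $U=[-1,1]^N$ and two states, entered at costs $0$ and $1$. From either state, let the costly one be entered with probability $1/2\pm2\varepsilon a_1$. For small $\varepsilon$ all assumptions hold, and an $\varepsilon$-optimal policy reveals the unknown sign. By Pinsker's inequality this takes $\Omega(\varepsilon^{-2})$ simulations. □

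**Corollary 2** *Let $\gamma\in[2/3,1)$ and $n=\lceil1/(1-\gamma)\rceil$. There are MDPs satisfying (A), (B) and (C), with $H=1$, $\theta=2\gamma$, $L=O(1)$, $N=O(n)$ and $s=O(n^2)$, on which accuracy $c/n$ requires $(9/4)^n$ simulations. Here $c>0$ is an absolute constant. Polynomially many exact evaluations in $n$ suffice.*

**Proof:** Apply Theorem 3(i) with $\kappa=2$ and $\kappa_0=3/2$, noting that $\gamma^n\ge(2/3)^4$. The last claim is Theorem 1. □

## 8 Conclusions

For smooth, geometrically mixing MDPs with convex value iteration, we found the minimax exponent of $1/\varepsilon$ in the number of simulations. It exceeds $2$ exactly when the tangent rows expand errors, that is, when $\theta>1$. Knowing an invariant class that explains the convexity removes this excess. The same threshold decides whether convexity of the optimal action values guarantees that locally optimal policies are optimal.

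The polynomial factors in our upper bounds are large, and we have not tried to optimize them. The lower bounds are worst case statements over a class. They use an action set with a total rate constraint, and a dimension of order at least $\ln(1/\varepsilon)$. They do not say that each individual model with $\theta>1$ is hard. The critical case $\theta=1$ is covered by Theorem 1 under (C), but remains open under (C\*) alone.

## 9 Tables

| Convexity hypothesis | Queries | $\theta<1$ | $\theta>1$ |
|---|---|---|---|
| Known invariant class | simulations | exponent at most $2$ | exponent at most $2$ |
| All value iterates, (C) | exact | polynomial in $\ln(1/\varepsilon)$ | polynomial in $\ln(1/\varepsilon)$ |
| All value iterates, (C) | simulations | exponent $2$ | exponent $2+2\ln\theta/\ln(1/\gamma)$ |
| Optimal values only, (C\*) | simulations | exponent $2$ | at least $e^{\Omega(N)}$, even with exact queries |

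Table 1: Worst case query complexity under (A) and (B), for fixed $\gamma$ and $\theta$. Exponents are those of $1/\varepsilon$, allowing factors polynomial in the problem size.
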